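# An Instance-Optimal Plug-in Approach to Neyman-Pearson Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for plug-in Neyman-Pearson (NP) classifiers rest on a margin assumption and a detection condition. We replace both by a formula. For a β-Hölder density ratio and densities bounded away from zero and infinity, it gives up to constant factors the number of observations needed from each class, separately for each pair of class distributions. One classifier attains these sample sizes at all pairs. A matching local minimax lower bound holds at every pair when the dimension exceeds max(β, 1), and under a non-concentration condition otherwise. The governing quantity is the smaller of the two masses adjacent to the oracle threshold. The detection condition asks for this mass to be large, but the problem becomes easier as it decreases. We also obtain the corresponding formula for cost-sensitive classification. NP classification can need polynomially fewer observations than cost-sensitive classification with the same oracle.

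**Keywords:** plug-in approach, Neyman-Pearson paradigm, instance optimality, detection condition, anomaly detection

## 1. Introduction

A minimax rate describes the hardest member of a class of distributions. This paper asks how much data NP classification needs for a given pair of distributions, and which features of the pair decide the answer.

### 1.1 Neyman-Pearson Paradigm

Let $P=(P_0,P_1)$ be the class distributions on $\mathcal X=[-1,1]^d$, with densities $p_0,p_1$ and ratio $r=p_1/p_0$. A classifier $\phi:\mathcal X\to[0,1]$ gives the probability of predicting class 1. Its type I and type II errors are
$$R_0(\phi)=\int\phi\,dP_0,\qquad R_1(\phi)=\int(1-\phi)\,dP_1 .$$
Let $R_1^*$ be the least type II error subject to $R_0\le\alpha$. By the Neyman-Pearson Lemma, it is attained by thresholding $r$ at some level $C^*$. We observe $2n$ independent draws from $P_0$ and $m$ from $P_1$. The goal is a classifier that, with high probability, is *$\varepsilon$-good*:
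$$R_0(\hat\phi)\le\alpha\qquad\text{and}\qquad R_1(\hat\phi)\le R_1^*+\varepsilon .$$

Cannon et al. (2002) and Scott and Nowak (2005) studied empirical risk minimization with a relaxed constraint, and Kalan and Kpotufe (2024) characterized distribution-free rates over a hypothesis class. Rigollet and Tong (2011) insisted on the exact constraint. Tong (2013) met it with plug-in classifiers, and that paper is our starting point.

### 1.2 Margin and Detection in the Plug-in Approach

Let $M_+(t)$ and $M_-(t)$ be the $P_0$-masses of the parts of $\{|r-C^*|\le t\}$ that the oracle labels 1 and 0. Put
$$M=M_++M_-,\qquad D=\min(M_+,M_-).$$
The margin assumption is $M(t)\lesssim t^{\bar\gamma}$. The detection condition is $D(t)\gtrsim t^{\underline\gamma}$, where $\underline\gamma\ge\bar\gamma$. Under both, Tong (2013) bounded the excess type II error for β-Hölder densities by a multiple of
$$\Big(\frac{\log n}{n}\Big)^{\min\left(\frac12,\frac{1+\bar\gamma}{2\underline\gamma},\frac{\beta(1+\bar\gamma)}{2\beta+d}\right)}+\Big(\frac{\log m}{m}\Big)^{\frac{\beta(1+\bar\gamma)}{2\beta+d}} .$$
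This bound deteriorates as $D$ gets smaller. Zhao et al. (2016) argued that some detection condition is necessary. Their argument bounds the excess error below by the $P_1$-mass of a $P_0$-null set on which $r$ is bounded, and that mass is zero. Zeng et al. (2024) derived minimax rates for fair classification under similar conditions.

Let $\kappa=2+d/\beta$ and define
$$N(P,\varepsilon)=\sup\Big\{t^{-\kappa}\log\frac{e\,tM(t)}{\varepsilon}\ :\ t>0,\ \ tD(t)\ge\varepsilon\Big\}.\tag{1}$$
Our main result (Theorems 1 and 2) is that
$$m\asymp N(P,\varepsilon),\qquad n\asymp N(P,\varepsilon)+\varepsilon^{-2}$$
observations are sufficient at $P$ for a classifier that knows neither $M$ nor $D$. They are also necessary for any procedure that succeeds on a small neighborhood of $P$. The functions $M$ and $D$ need not be powers, and the constants do not depend on $P$.

For illustration, let $M(t)\asymp t^{\bar\gamma}$ and $D(t)\asymp t^{\underline\gamma}$. The optimal excess type II error is then of order
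$$\frac1{\sqrt n}+\Big(\frac{\Lambda}{m\wedge n}\Big)^{\frac{\beta(1+\underline\gamma)}{2\beta+d}},\qquad \Lambda=\begin{cases}1,&\underline\gamma=\bar\gamma,\\ \log(m\wedge n),&\underline\gamma>\bar\gamma.\end{cases}$$
The detection exponent takes the place of the margin exponent, and larger values help. The margin exponent decides only whether a logarithm appears.

In classical classification, the closest results are the minimax rates of Audibert and Tsybakov (2007) and the distribution-dependent bounds for nearest neighbor rules of Chaudhuri and Dasgupta (2014) and Balsubramani et al. (2019). The former concern the worst case over a margin class, and the latter concern particular rules. Our lower bound applies to all procedures, around each given pair.

### 1.3 Application to Anomaly Detection

Suppose some anomalies look like normal data, while the rest occupy a region of normal mass $\alpha$. For example, let $d\ge2$, let $p_0$ be uniform, and let $r(x)=c+c'(x_1-s)_+^\beta$ with $P_0(x_1>s)=\alpha$. Here $M(t)\asymp1$, so no margin assumption holds, while $D(t)\asymp t^{1/\beta}$.

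By (1), NP classification needs of order $\varepsilon^{-(2\beta+d)/(\beta+1)}\log(1/\varepsilon)$ anomalies. A cost-sensitive learner that is told $C^*$ needs of order $\varepsilon^{-(2\beta+d)/\beta}$ on the same neighborhood (Theorem 3). The type I constraint helps because it forces mistakes to occur in pairs, one on each side of the threshold.

Section 2 fixes notation, and Section 3 analyzes the classifier. Section 4 proves the lower bounds, and Section 5 treats cost-sensitive learning. Three technical lemmas are proved in the Appendix.

## 2. Notations and Definitions

Write $\lfloor\beta\rfloor$ for the largest integer smaller than $\beta>0$. A function on $\mathcal X$ is in $\Sigma(\beta,L)$ if its derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are bounded by $L$, and those of top order are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $L$.

**Condition 1** *The pair $P$ belongs to the class $\mathcal P(L)$, which means that*

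*i) $p_0$ and $r$ take values in $[1/L,L]$,*

*ii) $r\in\Sigma(\beta,L)$,*

*iii) $\alpha\ge1/L$ and $\alpha+R_1^*\le1-1/L$.*

Only the ratio has to be smooth. Part iii) says that the oracle beats coin tossing. Condition 1 implies $R_1^*\ge L^{-2}$. Unless stated otherwise, constants $c,K$ and those implicit in $\lesssim$ depend only on $\beta,d,L$, and they may change between occurrences.

The upper $\alpha$-quantile $C^*$ of $r$ under $P_0$ is unique, since $r$ is continuous and $p_0>0$. Put $f=r-C^*$. Fix a Borel set $G$ with $\{f>0\}\subset G\subset\{f\ge0\}$ and $P_0(G)=\alpha$. Then $\phi^*=\mathbb 1_G$ is an oracle, and
$$M_+(t)=P_0(G\cap\{|f|\le t\}),\qquad M_-(t)=P_0(G^c\cap\{|f|\le t\})$$
do not depend on the choice of $G$. For any classifier, define
$$\mathcal L(\phi)=\int|f|\,|\phi-\phi^*|\,dP_0=R_1(\phi)-R_1^*+C^*\big(R_0(\phi)-\alpha\big).\tag{2}$$

Let $t_\varepsilon=\min\{t:tD(t)\ge\varepsilon\}$. Since $D$ is nondecreasing and $D\le M\le1$,
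$$D(t)\le\varepsilon/t_\varepsilon\ \text{ for }t<t_\varepsilon,\qquad t_\varepsilon^{-\kappa}\le N(P,\varepsilon)\le t_\varepsilon^{-\kappa}\log(et_\varepsilon/\varepsilon).\tag{3}$$
Replacing $t$ by $bt$ in (1) shows that
$$N(P,\varepsilon)\le N(P,\varepsilon/b)\le b^\kappa N(P,\varepsilon)\qquad(b\ge1).\tag{4}$$

A procedure that always outputs $\phi^*$ needs no data at $P$, so a lower bound must involve nearby pairs. Primes mark quantities computed under a second pair $P'$.

**Definition 1** *For $A\ge L$, the neighborhood $\mathcal U_A(P,\varepsilon)$ consists of the $P'\in\mathcal P(A)$ such that every classifier satisfies*
$$|R_1'(\phi)-R_1(\phi)|+C^*|R_0'(\phi)-R_0(\phi)|\le\tfrac12\mathcal L(\phi)+A\varepsilon .\tag{5}$$

This definition does not refer to $M$, $D$ or $N$. The neighborhood is small: across it, the errors of every $\varepsilon$-good classifier for $P$ change by only $O(\varepsilon)$.

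## 3. Plug-in Based on a Multiscale Estimate of the Density Ratio

Several scales $t$ enter (1), so we combine several bandwidths. Split the class 0 sample into halves $\mathcal S_0$ and $\tilde{\mathcal S}_0$, and call the class 1 sample $\mathcal S_1$.

For $0\le j\le\log_2(m\wedge n)$, partition $\mathcal X$ into cubes of side $h_j=2^{-j}$. Let $Q$ be the cube containing $x$, with center $x_Q$. Let $U(y)$ be the vector of monomials of degree at most $\lfloor\beta\rfloor$ in $(y-x_Q)/h_j$, multiplied by $\mathbb 1_Q(y)$. Set
$$\hat r_j(x)=U(x)^\top\Big(\frac1n\sum_{y\in\mathcal S_0}U(y)U(y)^\top\Big)^{-1}\frac1m\sum_{y\in\mathcal S_1}U(y),$$
with $\hat r_j(x)=0$ if the matrix is singular.

Let $I_j$ be the closed interval with center $\hat r_j(x)$ and radius $K_1h_j^\beta$, where $K_1$ comes from Lemma 1. Intersect $I_0,I_1,\dots$ for as long as the intersection is nonempty. Let $\hat r(x)$ be the smallest point of the result, clipped to $[0,L]$. Lemma 1 shows that
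$$\mathbb P\big(|\hat r(x)-r(x)|>t\big)\le K\exp\big(-c(m\wedge n)t^\kappa\big)\qquad\text{for all }x\text{ and }t>0.\tag{6}$$
Each $\hat r_j$ is a local version of the least squares estimator of Kanamori et al. (2009). The intersection device follows Goldenshluger and Nemirovski (1997) and Devroye et al. (2016).

Write $y\succ x$ if $(\hat r(y),y_1)$ exceeds $(\hat r(x),x_1)$ lexicographically, and let $F(x)=P_0\{y:y\succ x\}$. Ties have probability zero, so given $\hat r$, the variable $F(X)$ is uniform on $[0,1]$ when $X\sim P_0$.

### 3.1 Class 0 Density $p_0$ Known

If $p_0$ is available for setting the threshold, we can use the region $\tilde G=\{F\le\alpha\}$, whose type I error is exactly $\alpha$.

**Proposition 1** *Assume Condition 1 and let $\delta\le1/4$. If $m\wedge n\ge KN(P,\varepsilon)\log(1/\delta)$, then $R_1(\mathbb 1_{\tilde G})\le R_1^*+2\varepsilon$ with probability at least $1-\delta/2$.*

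The proof matches wrongly excluded points with wrongly included ones, an idea familiar from top-$k$ selection (see, e.g., Coey and Hung, 2022).

**Proof** The sets $G\setminus\tilde G$ and $\tilde G\setminus G$ have equal $P_0$-mass. Let $\mu$ be a measure on pairs $(x,y)$ whose marginals are the restrictions of $P_0$ to these two sets. The excess type II error equals $\int g\,d\mu$, where
$$g(x,y)=r(x)-r(y)=|f(x)|+|f(y)| .$$
Since $\hat r(x)\le\hat r(y)$, we have $g\le|\hat r-r|(x)+|\hat r-r|(y)$.

If $t/2<g\le t$, then both points lie in $\{|f|\le t\}$, one in $G$ and one in $G^c$. At one of them the estimation error exceeds $t/4$. Hence
$$\mu(t/2<g\le t)\le\min\{D(t),Y_t\},\qquad Y_t=P_0\big(|f|\le t,\ |\hat r-r|>t/4\big).\tag{7}$$
Multiply by $t$ and sum over $t=2^it_\varepsilon$, $i\in\mathbb Z$. By (3), the terms with $i<0$ total at most $\varepsilon$.

For $i\ge0$, (1) and (3) show that $N(P,\varepsilon)t^\kappa$ is at least $\log(etM(t)/\varepsilon)$ and at least $2^i$. So for $K$ large enough, (6) gives
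$$t\,\mathbb EY_t\le tM(t)\sup_x\mathbb P\big(|\hat r(x)-r(x)|>t/4\big)\le2^{-i}\delta\varepsilon/4 .$$
By Markov's inequality, these terms total at most $\varepsilon$ with probability at least $1-\delta/2$. ∎

The same matching shows that any score with $\|\hat r-r\|_\infty\le s$ has excess error at most $2sD(2s)$. By (3), any estimator with the optimal sup-norm rate therefore comes within a logarithmic factor of $N(P,\varepsilon)$. The multiscale estimator removes that factor.

### 3.2 Class 0 Density $p_0$ Unknown

We set the threshold by an order statistic, as in Zhao et al. (2016). Let $d_n=\sqrt{\log(4/\delta)/(2n)}$, and let $k$ be the integer part of $n(\alpha-d_n)$. Let $X_{(k)}$ be the $k$-th largest point of $\tilde{\mathcal S}_0$ in the order $\succ$, and define
$$\hat\phi(x)=\mathbb 1(x\succ X_{(k)}),\tag{8}$$
with $\hat\phi=0$ if $k<1$. This classifier depends on $\alpha,\delta,\beta,L$, but not on $\varepsilon$, $M$ or $D$.

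**Theorem 1** *Assume Condition 1, and let $\varepsilon<1$ and $\delta\le1/4$. The classifier (8) is $\varepsilon$-good with probability at least $1-\delta$ whenever*
$$m\ge KN(P,\varepsilon)\log(1/\delta),\qquad n\ge K\big(N(P,\varepsilon)+\varepsilon^{-2}\big)\log(1/\delta).$$

**Proof** For large $K$ we have $k\ge1$. Given $\hat r$, the error $R_0(\hat\phi)=F(X_{(k)})$ is the $k$-th smallest of $n$ independent uniform variables. By the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990), it is within $d_n$ of $k/n$ with probability at least $1-\delta/2$.

On this event, $\alpha-2d_n-1/n\le R_0(\hat\phi)\le\alpha$ and $\hat\phi\le\mathbb 1_{\tilde G}$. Therefore
$$R_1(\hat\phi)-R_1(\mathbb 1_{\tilde G})\le L(2d_n+1/n)\le\varepsilon/3 .$$
Apply Proposition 1 with $\varepsilon/3$ and use (4). ∎

The same sample sizes suffice throughout the neighborhood of $P$, by the next result.

**Proposition 2** *If $P\in\mathcal P(L)$ and $P'\in\mathcal U_A(P,\varepsilon)$, then $N(P',\varepsilon)\le K_AN(P,\varepsilon)$, where $K_A$ depends only on $\beta,d,A$.*

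**Proof** Constants here may depend on $A$. Note that $p_0'\asymp p_0$. Fix $t$ with $tD'(t)\ge\varepsilon$, and put $a=\varepsilon/t\le1$. It suffices to find $K$ with
$$M(Kt)\ge M'(t)/K,\qquad D(Kt)\ge a/K,\tag{9}$$
because $Kt$ is then admissible in (1) for $P$, with a logarithm at least as large. For $t$ above any fixed constant, (9) follows from $M(L)=1$ and $D(L)\ge1/L$. So we may assume that $t$ is small.

By (5), the errors of $\phi^*$ change by $O(\varepsilon)$ under $P'$. Multiplying $\phi^*$ by $1-O(\varepsilon)$ restores the level, so the optimal type II error under $P'$ is at most $R_1^*+O(\varepsilon)$.

Let $\phi_1$ be the oracle of $P'$, and let $S_\pm$ be the sets whose masses are $M'_\pm(t)$. Put
$$\phi_2=\phi_1-\frac a{M'_+(t)}\mathbb 1_{S_+}+\frac a{M'_-(t)}\mathbb 1_{S_-}.$$
For $j=1,2$ we have $R_0'(\phi_j)=\alpha$ and $R_1'(\phi_j)\le R_1^*+O(\varepsilon)$. Then (2) and (5) give $\mathcal L(\phi_j)\le\frac12\mathcal L(\phi_j)+O(\varepsilon)$. Using (5) again,
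$$\mathcal L(\phi_j)\lesssim at,\qquad|R_0(\phi_j)-\alpha|\lesssim at.\tag{10}$$

It follows that $\int|f||\phi_1-\phi_2|\,dP_0'\lesssim at$, so the $P_0'$-average of $|f|$ on each of $S_\pm$ is $O(t)$. Markov's inequality gives the first part of (9).

Next, $\int|\phi_1-\phi_2|\,dP_0'=2a$, so $\int|\phi_j-\phi^*|\,dP_0\gtrsim a$ for some $j$. By (10), the parts of this integral over $G$ and $G^c$ differ by $O(at)$. Hence both are $\gtrsim a$ for small $t$. Also by (10), the set $\{|f|>Kt\}$ contributes only $O(a/K)$ to them. This gives the second part of (9) for large $K$. ∎

## 4. Lower Bounds at Each Pair of Distributions

The lower bound requires that the mass near the threshold is not confined to a few small cubes.

**Condition 2** *There are exponents $0\le\nu<\nu'$ such that, for all $t\le1$ and all cubes $Q$ of side $t^{1/\beta}$,*
$$D(t)\ge t^\nu/L,\qquad P_0(Q\cap\{|f|\le t\})\le Lt^{\nu'}.$$

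**If $d>\max(\beta,1)$, Condition 2 holds for every pair in $\mathcal P(L)$**, after enlarging $L$. Indeed, Lemma 2 gives $\nu=1/(\beta\wedge1)$, and the bound on $p_0$ gives $\nu'=d/\beta$. For any $\beta>1$ and $d\ge2$, it also holds when $\nabla r\ne0$ on $\{r=C^*\}$, with $\nu=1$, $\nu'=1+(d-1)/\beta$ and a suitable $L$.

Constants may now depend on $\nu,\nu'$. All $o(\cdot)$ terms are for $\varepsilon\to0$, uniformly in $P$.

### 4.1 Class 0 Density $p_0$ Known

We perturb $P_1$ so that $\phi^*$ can be improved, but in places that the data do not reveal.

**Proposition 3** *Assume Conditions 1 and 2. There is a constant $A_0$ such that for each $\xi\in(0,1)$ there are $c_\xi,\varepsilon_\xi>0$ with the following property. For $\varepsilon\le\varepsilon_\xi$ there is a random pair $P^\theta=(P_0,P_1^\theta)$, under which $\phi^*$ has the same errors as under $P$, such that:*

*i) with probability at least $1-\xi$, $P^\theta$ lies in $\mathcal U_{A_0}(P,\varepsilon)$ and has optimal type II error at most $R_1^*-2^{-d-7}\varepsilon$;*

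*ii) if $m\le c_\xi N(P,\varepsilon)$, then every $\hat\phi$ computed from $P$, from $m$ draws of $P_1^\theta$ and from independent randomness satisfies*
$$\mathbb P\big(R_0(\hat\phi)\le\alpha,\ R_1^\theta(\hat\phi)<R_1^*-\xi\varepsilon\big)\le\xi .$$

The prior is sparse, and the logarithm in (1) arises as it does in support recovery (Butucea et al., 2018). The main difficulty is that $M$ may grow arbitrarily fast, so bumps of a common height could take us out of the neighborhood. Lemma 3 supplies a safe height for each bump.

**Proof** *Step 1: the scale.* Choose $t$ with $tD(t)\ge\varepsilon$ and $t^{-\kappa}\lambda\ge N(P,\varepsilon)/2$, where $\lambda=\log(etM(t)/\varepsilon)\ge1$. Put $a=\varepsilon/t\le D(t)$. By (3),
$$t\le(2\lambda)^{1/\kappa}t_\varepsilon.\tag{11}$$
Condition 2 gives $t_\varepsilon\lesssim\varepsilon^{1/(1+\nu)}$. Since $\lambda\le\log(et/\varepsilon)$, (11) then implies $\lambda\lesssim\log(1/\varepsilon)$. Consequently,
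$$t=o(1),\qquad t^{\nu'}=o(a).\tag{12}$$

*Step 2: the bumps.* Partition $\mathcal X$ into cubes of side $2h$ with centers $x_\ell$, and let $q_\ell$ be the Taylor polynomial of $f$ of degree $\lfloor\beta\rfloor$ at $x_\ell$. Choose $h\asymp t^{1/\beta}$ so that $|f-q_\ell|\le t$ on the doubled cube $\{x\in\mathcal X:\|x-x_\ell\|_\infty<2h\}$.

Sort the cubes into $2^d$ classes by the parities of their indices. Keep a class whose cubes contain mass at least $2^{-d}M(t)$ of the set $\{|f|\le t\}$. Its doubled cubes are disjoint. Define
$$Z_\ell(u)=\{x\in\mathcal X:\ \|x-x_\ell\|_\infty\le(2-1/u)h,\ \ |q_\ell(x)|\le ut\}.$$
These sets belong to one semialgebraic family, with parameters $u,x_\ell,h,t$ and the coefficients of $q_\ell$. By Lemma 3 there are $2\le u_\ell\lesssim1$ with
$$P_0(Z_\ell(7u_\ell))\lesssim w_\ell:=P_0(Z_\ell(u_\ell)).$$
Since $Z_\ell(2)$ contains the part of cube $\ell$ where $|f|\le t$, we have $W:=\sum w_\ell\ge2^{-d}M(t)\ge2^{-d}a$. For any constant $K$, Condition 2 and (12) show that each doubled cube meets $\{|f|\le Kt\}$ in mass $o(a)$.

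Let $\psi_\ell$ be $3u_\ell t$ times a smooth cutoff with values in $[0,1]$. The cutoff equals 1 for $\|x-x_\ell\|_\infty\le(2-1/u_\ell)h$, vanishes beyond radius $(2-1/(2u_\ell))h$, and has derivatives of order $j$ of size $O(h^{-j})$. Then $\psi_\ell\ge|f|+3t$ on $Z_\ell(u_\ell)$, and $\psi_\ell\le|f|/2$ outside $Z_\ell(7u_\ell)$.

Order the cubes by decreasing $w_\ell$ and group them into consecutive triples, discarding at most two cubes. Two homogeneous linear equations in three unknowns have a nonzero solution. So each triple $b$ has a combination $v_b$ of its bumps, with coefficients in $[-1,1]$ and one coefficient equal to 1, such that
$$\int_Gv_b\,dP_0=\int_{G^c}v_b\,dP_0=0.\tag{13}$$
Let $T_b$ be the set $Z_\ell(u_\ell)$ of a cube with coefficient 1. Let $B_b$ be the union of the three sets $Z_\ell(7u_\ell)$. Then
$$|v_b|\lesssim t,\qquad v_b\ge|f|+3t\ \text{ on }T_b,\qquad|v_b|\le|f|/2\ \text{ off }B_b,\tag{14}$$
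$$\sum_bP_0(T_b)\ge\frac{W-2w_1}3\ge\frac W4,\qquad\sum_bP_0(B_b)\lesssim W,\qquad\max_bP_0(B_b)=o(a).\tag{15}$$

*Step 3: the prior.* Put $\pi=2^{-d-2}a/W$, so that $\pi\le\min(1/4,e^{-\lambda})$. Let the $\theta_b$ be independent, equal to $\pm1$ with probability $\pi/2$ each and to 0 otherwise. Set
$$v=\sum_b\theta_bv_b,\qquad p_1^\theta=(r+v)p_0 .$$
By (12) and (13), $p_1^\theta$ is a density and $\phi^*$ keeps its errors. Derivatives of $v$ of order $j$ are $O(h^{\beta-j})$, so $P^\theta\in\mathcal P(A_0)$ for a constant $A_0$. For any $\phi$, (13) and (14) give
$$|R_1^\theta(\phi)-R_1(\phi)|=\Big|\int v(\phi-\phi^*)\,dP_0\Big|\le\tfrac12\mathcal L(\phi)+Kt\sum_b|\theta_b|P_0(B_b).$$
By (15), the last sum has mean $O(a)$ and variance $o(a^2)$. After enlarging $A_0$, we get $P^\theta\in\mathcal U_{A_0}(P,\varepsilon)$ with probability $1-o(1)$.

*Step 4: the oracle of $P^\theta$ improves on $\phi^*$.* Suppose first that $\sum_bP_0(T_b\setminus G)\ge W/8$. Let
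$$E=\bigcup_{\theta_b=1}T_b\setminus G,\qquad S=G\cap\{|f|\le t\}.$$
The mass $P_0(E)$ has mean between $2^{-d-6}a$ and $2^{-d-3}a$, and variance $o(a^2)$. Since $P_0(S)\ge a$, the $P_0$-average of $v$ over $S$ has mean 0 and variance $o(t^2)$. So with probability $1-o(1)$, we have $2^{-d-7}a\le P_0(E)\le a$ and this average is at most $t$.

On this event,
$$\phi=\phi^*+\mathbb 1_E-\frac{P_0(E)}{P_0(S)}\mathbb 1_S$$
is a classifier of level $\alpha$, and
$$R_1^*-R_1^\theta(\phi)=\int(f+v)(\phi-\phi^*)\,dP_0\ge(3t-t-t)P_0(E)\ge2^{-d-7}\varepsilon .$$
Otherwise $\sum_bP_0(T_b\cap G)\ge W/8$. The same argument applies with $G$ and $G^c$ exchanged, with $\theta_b=-1$, and with the signs of both corrections to $\phi^*$ reversed. This proves i).

*Step 5: the posterior.* The $v_b$ have disjoint supports, so the likelihood factorizes over $b$, and the $\theta_b$ are independent given the data. Their posterior means are
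$$\bar\theta_b=\frac{\frac\pi2(H_+-H_-)}{1-\pi+\frac\pi2(H_++H_-)},\qquad H_\pm=\prod_{i=1}^m\Big(1\pm\frac{v_b(X_i)}{r(X_i)}\Big).$$
By (13), the law of the observations in the support of $v_b$ depends only on $\theta_b$. Its density under the prior, relative to sampling from $P_1$, is the denominator above. With $\chi=\int v_b^2/r\,dP_0\lesssim t^\kappa$, we obtain
$$\mathbb E\bar\theta_b^2\le\frac{\pi^2}{3}\,\mathbb E_{P_1}(H_+-H_-)^2=\frac{2\pi^2}3\big[(1+\chi)^m-(1-\chi)^m\big]\le2\pi^2m\chi e^{m\chi}.$$
If $m\le c_\xi N(P,\varepsilon)$, then $m\chi\lesssim c_\xi\lambda$, which is at most $\lambda/2$ for small $c_\xi$. Hence
$$\mathbb E\bar\theta_b^2\lesssim c_\xi\,\pi\lambda e^{-\lambda/2}.\tag{16}$$

*Step 6: a learner cannot improve on $\phi^*$.* We may assume $R_0(\hat\phi)=\alpha$. Indeed, if the level is larger we replace $\hat\phi$ by $\phi^*$, and if it is smaller we mix $\hat\phi$ with the constant 1.

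Put $\Delta=\hat\phi-\phi^*$ and $\tau=\xi t_\varepsilon/4$. Using (14), and then $|z|\le\tau+z^2/\tau$ with $z=\bar\theta_bv_b$,
$$R_1^*-R_1^\theta(\hat\phi)=\int(f+v)\Delta\,dP_0\le\sum_b\theta_b\int_{B_b}v_b\Delta\,dP_0-\tfrac12\mathcal L(\hat\phi)\le J_1+J_2+J_3,$$
where
$$J_1=\tau\int|\Delta|\,dP_0-\tfrac12\mathcal L(\hat\phi),\qquad J_2=\frac{Kt^2}\tau\sum_b\bar\theta_b^2P_0(B_b),\qquad J_3=\sum_b(\theta_b-\bar\theta_b)\int_{B_b}v_b\Delta\,dP_0 .$$

The integrals of $|\Delta|$ over $G$ and $G^c$ have a common value $s$. On one of the two sets, at most $D(4\tau)$ of it comes from $\{|f|\le4\tau\}$. Thus $\mathcal L(\hat\phi)\ge4\tau(s-D(4\tau))$, and (3) gives
$$J_1\le2\tau D(4\tau)\le\xi\varepsilon/2 .$$

By (11), $t/\tau\lesssim\lambda/\xi$. Since $t\pi W\le\varepsilon$, (15) and (16) give
$$\mathbb EJ_2\lesssim\frac{c_\xi\varepsilon}\xi\,\lambda^2e^{-\lambda/2}\lesssim\frac{c_\xi\varepsilon}\xi .$$

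Given the data and the learner's randomness, the terms of $J_3$ are independent and centered. So $\mathbb EJ_3^2\lesssim\pi t^2\sum_bP_0(B_b)^2=o(\varepsilon^2)$.

For small $c_\xi$ and $\varepsilon_\xi$, each of $J_2,J_3$ exceeds $\xi\varepsilon/4$ with probability at most $\xi/2$. This proves ii). ∎

### 4.2 Class 0 Density $p_0$ Unknown

**Theorem 2** *There are constants $A,c,K,\varepsilon_0>0$ such that the following holds for every $P$ satisfying Conditions 1 and 2, and every $\varepsilon\le\varepsilon_0$. Suppose a procedure, which may depend on $P$, is $\varepsilon$-good with probability at least $3/4$ under each pair in $\mathcal U_A(P,\varepsilon)$. Then*
$$m\ge cN(P,\varepsilon),\qquad n\ge c\big(N(P,\varepsilon)+\varepsilon^{-2}\big).$$
*Conversely, if these inequalities hold with $K$ in place of $c$, then the classifier (8) for the class $\mathcal P(A)$, with $\delta=1/4$, is such a procedure.*

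**Proof** The converse follows from Theorem 1 and Proposition 2. For the lower bounds we use the following fact, obtained by mixing a classifier with the constant 1 at weight $2L^2\varepsilon$ and using $R_1^*\ge L^{-2}$.

(∗) If some classifier has errors at most $(\alpha-2L^2\varepsilon,\ R_1^*)$ under $P'$, then the optimal type II error under $P'$ is at most $R_1^*-2\varepsilon$.

*The bound $m\gtrsim N$.* Apply Proposition 3 with accuracy $\varepsilon'=2^{d+8}\varepsilon$ and $\xi=2^{-d-9}$. Take $A$ large enough that $\mathcal U_{A_0}(P,\varepsilon')\subset\mathcal U_A(P,\varepsilon)$. On the event in i), an $\varepsilon$-good classifier has $R_1^\theta\le R_1^*-\varepsilon<R_1^*-\xi\varepsilon'$. The procedure outputs such a classifier with probability at least $\frac34(1-\xi)>\xi$. By ii) and (4), $m\gtrsim N(P,\varepsilon)$.

*The bound $n\gtrsim N$.* Exchange the classes. At level $R_1^*$, the pair $\tilde P=(P_1,P_0)$ has ratio $1/r$, threshold $1/C^*$, oracle $1-\phi^*$ and optimal error $\alpha$. It satisfies Conditions 1 and 2 with a larger $L$. Since $\tilde M_\mp(L^2t)\ge M_\pm(t)/L$, we have $N(\tilde P,\varepsilon)\gtrsim N(P,\varepsilon)$. Inequality (5) for $\tilde P$, multiplied by $C^*$, is inequality (5) for $P$ with $C^*A$ in place of $A$.

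Apply Proposition 3 to $\tilde P$ with $\varepsilon'=2^{d+8}L^2\varepsilon$ and $\xi=2^{-d-9}L^{-3}$. This gives pairs $(P_0^\theta,P_1)$. With probability at least $1-\xi$, they lie in $\mathcal U_A(P,\varepsilon)$ for a constant $A$ and satisfy the hypothesis of (∗).

An $\varepsilon$-good $\hat\phi$ then has errors at most $(\alpha,R_1^*-\varepsilon)$. So $(1-\varepsilon)\hat\phi$ has errors at most $(\alpha-\alpha\varepsilon,R_1^*)$. Because $\alpha\varepsilon>\xi\varepsilon'$, this contradicts ii) for $\tilde P$ unless $n\gtrsim N(P,\varepsilon)$.

*The bound $n\gtrsim\varepsilon^{-2}$.* Let $p_1'=p_1$ and $p_0'=p_0-2L^3\varepsilon(p_1-p_0)$. This pair lies in $\mathcal U_A(P,\varepsilon)$ for a constant $A$. By Condition 1 iii), $R_0'(\phi^*)\le\alpha-2L^2\varepsilon$.

By (∗), success under $P'$ requires $R_1(\hat\phi)\le R_1^*-\varepsilon$. Success under $P$ requires $R_1(\hat\phi)\ge R_1^*$. So the two laws of the data are at total variation distance at least $1/2$. Their Kullback-Leibler divergence is $O(n\varepsilon^2)$, and Pinsker's inequality gives $n\gtrsim\varepsilon^{-2}$. ∎

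The result has three limits. The classifier uses $\beta$ and a bound on the constants in Condition 1. The bounds match at fixed confidence, and we do not claim that the dependence on $\delta$ is sharp. Finally, when $d\le\max(\beta,1)$, pairs that violate Condition 2 are covered only by the upper bound.

## 5. Comparison with Cost-Sensitive Learning

The oracle $\phi^*$ also minimizes the cost-sensitive risk $C^*R_0+R_1$. This risk is proportional to the ordinary classification error when $C^*$ is the prior odds of class 0. Give the learner the number $C^*$, and keep this cost fixed as the pair varies. Let $N_{\rm cs}(P,\varepsilon)$ be (1) with $D$ replaced by $M$.

**Theorem 3** *Assume Conditions 1 and 2. There are constants $A,c,K,\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Reaching excess cost-sensitive risk at most $\varepsilon$ with probability $3/4$, under each pair in $\mathcal U_A(P,\varepsilon)$, requires $m\wedge n\ge cN_{\rm cs}(P,\varepsilon)$. The rule $\mathbb 1(\hat r>C^*)$, with $\hat r$ built for $\mathcal P(A)$, does so when $m\wedge n\ge KN_{\rm cs}(P,\varepsilon)$.*

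**Proof** Replace $D$ by $M$ throughout, including in $t_\varepsilon$, and compute $M'$ from $r'-C^*$. Relations (3) and (4) remain valid. The earlier proofs change as follows.

*Proposition 1.* Misclassified points with $t/2<|f|\le t$ have mass at most $\min\{M(t),Y_t\}$. This replaces (7), for any pair and any cost.

*Proposition 2.* Let $\phi_1=\mathbb 1(r'>C^*)$. Obtain $\phi_2$ by moving $\phi_1$ a distance $a/M'(t)$ toward the other label on $\{|r'-C^*|\le t\}$. Under $P'$, both have risk at most $\varepsilon$ above that of $\phi^*$. So (5) gives $\mathcal L(\phi_j)\lesssim\varepsilon$, and the first part of (9) follows as before. The second part is not needed.

*Proposition 3.* For every $\phi$, the gain in risk over $\phi^*$ is $\int(f+v)(\phi-\phi^*)\,dP_0$. In Step 4, use $\phi^*\pm\mathbb 1_E$ without the correction on $S$. In Step 6, skip the level adjustment and use $J_1\le\tau M(2\tau)\le\xi\varepsilon/2$.

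The bound on $m$ now follows as in Theorem 2. Exchanging the classes divides the risk by $C^*$ and gives the bound on $n$. ∎

Since $D\le M$, we always have $N\le N_{\rm cs}$. Up to constants, the only price of not knowing the threshold is therefore the term $\varepsilon^{-2}$ in the class 0 sample size. When $M(t)\asymp t^{\bar\gamma}$ and $D(t)\asymp t^{\underline\gamma}$ with $\underline\gamma>\bar\gamma$, the gap is polynomial:
$$N\asymp\varepsilon^{-\kappa/(1+\underline\gamma)}\log(1/\varepsilon),\qquad N_{\rm cs}\asymp\varepsilon^{-\kappa/(1+\bar\gamma)} .$$

## Appendix A. Technical Lemmas

**Lemma 1** *Under Condition 1, there is a constant $K_1\ge L$ for which (6) holds.*

**Proof** Fix $x$ and $j$, and write $h=h_j$. The matrix $\Gamma=h^{-d}\int UU^\top dP_0$ has smallest eigenvalue $\gtrsim1$, since $p_0\ge1/L$. Let $U^\top\vartheta$ be the Taylor polynomial of $r$ at $x_Q$. Then $|\vartheta|\lesssim1$, and
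$$g:=h^{-d}\int U\,dP_1=\Gamma\vartheta+O(h^\beta).$$

Each entry of the empirical versions $\hat\Gamma,\hat g$ averages variables with magnitude and variance $O(h^{-d})$. Let $c'$ be a small constant. By Bernstein's inequality, all entries are within $c'h^\beta$ of their means, except with probability $K\exp(-c(m\wedge n)h^{2\beta+d})$. On this event $\|\hat\Gamma^{-1}\|\lesssim1$, and
$$\hat\Gamma^{-1}\hat g-\vartheta=\hat\Gamma^{-1}(\hat g-\hat\Gamma\vartheta)=O(h^\beta).$$
So $r(x)\in I_j$ for a suitable $K_1$.

The bound (6) is trivial if $t>L$ or $(m\wedge n)t^\kappa\lesssim1$. Otherwise, take the smallest $j$ with $2K_1h_j^\beta\le t$. Then $h_j^\beta\asymp t$ and $(m\wedge n)h_j^{2\beta+d}\ge1$, so $j\le\log_2(m\wedge n)$. If $r(x)\in I_i$ for all $i\le j$, the selected point lies in $I_j$, and $|\hat r(x)-r(x)|\le t$. The failure probabilities for $i\le j$ sum to at most $K\exp(-c(m\wedge n)t^\kappa)$. ∎

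**Lemma 2** *Under Condition 1, $D(t)\gtrsim t^{1/(\beta\wedge1)}$ for $t\le1$.*

**Proof** Let $E$ be $G$ or $G^c$. Both have volume at least $L^{-2}$. For $s\in(0,1)$, the set $E_s=(1-s)E+s\mathcal X$ lies in $\mathcal X$. By the Brunn-Minkowski inequality, its volume satisfies
$$|E_s|\ge\big((1-s)|E|^{1/d}+s|\mathcal X|^{1/d}\big)^d\ge|E|+cs .$$
Each point of $E_s\setminus E$ is within $2\sqrt d\,s$ of a point of $E$, where $f$ is zero or has the opposite sign. So $|f|\lesssim s^{\beta\wedge1}$ on $E_s\setminus E$. Take $s$ to be a small multiple of $t^{1/(\beta\wedge1)}$. ∎

**Lemma 3** *Let $Z\subset\mathbb R^k\times(0,\infty)\times[-1,1]^d$ be semialgebraic, and let $V(z,u)$ be the volume of $\{x:(z,u,x)\in Z\}$. There is a $B$, depending only on $Z$, such that for every $z$ some $u\in[2,B]$ satisfies $V(z,7u)\le BV(z,u)$.*

We use the preparation theorem for semialgebraic functions (van den Dries and Speissegger, 2002). It states the following for finitely many semialgebraic functions $g_i(z,y)$, with $y\in\mathbb R$. Their domain has a finite semialgebraic cover such that, on each piece,
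$$g_i(z,y)=c_i(z)\,|y-\zeta(z)|^{p_i}\,e_i(z,y),\qquad|e_i-1|<1/2 .$$
Here the $p_i$ are rational, $c_i$ and $\zeta$ are semialgebraic, and $y\ne\zeta(z)$ on the piece. The integration argument below is a coarse form of the method of Comte et al. (2000).

**Proof** Call a function *tame* if it is within constant factors of a finite sum of terms $w\prod_j\log(2+g_j)$, with $w,g_j\ge0$ semialgebraic.

Apply the preparation theorem to a tame $\Phi(z,y)$, and refine the cover to a cell decomposition. On a cell whose fibers are intervals, $s=|y-\zeta(z)|$ ranges over an interval $(a(z),b(z))$ with semialgebraic endpoints. Each term of $\Phi$ is comparable to
$$w(z)\,s^p\prod_j\log\big(2+c_j(z)s^{p_j}\big).\tag{17}$$
After a further refinement, each $c_js^{p_j}$ stays on one side of 1. Factors with $c_js^{p_j}\le1$ are comparable to 1. The others are comparable to $\Lambda_j(s)=1+\log(c_js^{p_j})\ge1$.

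Suppose $\Phi$ is bounded and vanishes for $|y|>1$. Where $w>0$, we then have $b<\infty$, and $a=0$ forces $p\ge0$. Moreover,
$$\int_a^bs^p\prod_j\Lambda_j(s)\,ds\asymp\begin{cases}(b-a)\,b^p\prod_j\Lambda_j(b),&p>-1\text{ or }b\le2a,\\ a^{p+1}\prod_j\Lambda_j(a),&p<-1,\ b>2a,\\ \log(b/a)\prod_j\big(\Lambda_j(a)+\Lambda_j(b)\big),&p=-1,\ b>2a.\end{cases}$$
The first two cases follow from $\Lambda_j(s)\le\Lambda_j(s')(1+|p_j\log(s/s')|)$. In the third, $\Lambda_j$ is positive and affine in $\log s$. So on the middle half of $(\log a,\log b)$ it is at least a quarter of the sum of its endpoint values.

All three expressions are tame in $z$, so $\int\Phi\,dy$ is tame. Starting from $\mathbb 1_Z$ and integrating $d$ times shows that $V$ is tame.

Finally, put $V$ in the form (17) with $y=u$. For each $z$, the $u$-axis is cut into a bounded number of points and intervals. So for some $u=2\cdot30^i$ with $i\ge0$ bounded, one of these intervals contains $[u/2,14u]$. That interval does not contain $\zeta(z)$, so $|7u-\zeta(z)|\asymp|u-\zeta(z)|$. Every term (17) therefore takes comparable values at $u$ and $7u$. ∎
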